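# The Minimax Communication Cost of Distributed Kernel Learning with and without Nyström Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits distributed kernel regression needs when the input distribution is unknown. Suppose that $p$ local processors hold $n$ samples each, $N=np$, that $m\ge0$ Nyström centers are shared free of charge, and that $B$ bits are sent in total. Under the usual source and capacity conditions, with $\frac12\le r\le1$ and $0<\gamma\le1$, the minimax squared error is
$$N^{-\frac{2r}{2r+\gamma}}+(nB)^{-\frac{r}{r+\gamma}}+B^{-\frac{2r}{\gamma}}+(m+1)^{-(2r-1)}B^{-\frac1\gamma}$$
up to a polylogarithmic factor. That factor is absent when $p\le N^{\frac{2r+\gamma-1}{2r+\gamma}}$. The upper bound holds for every bounded kernel and every $p$, and uses one round. The lower bound holds for the Gaussian kernel in high dimension and any number of rounds. The first three terms were known in the Gaussian sequence model. The fourth is new, and gives the exact rate at which Nyström centers can replace bits.

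## 1. Introduction

Kernel ridge regression (KRR) attains optimal learning rates (Caponnetto & De Vito, 2007), but it is expensive on large datasets. Distributed methods split the data among local processors and combine their messages on a global processor (Zhang et al., 2015; Lin et al., 2017). A local KRR estimator is written in terms of the local inputs, so short messages call for common coordinates, such as Nyström centers or random features.

Yin et al. (2021) study the Nyström approach. Put $\lambda=N^{-1/(2r+\gamma)}$. Their algorithms share about $1/\lambda$ centers, send about $1/\lambda$ real numbers per processor and round, and reach the optimal rate $\lambda^{2r}$ with at most $N\lambda$ processors. The cost of sharing the centers is not counted. These are sufficient conditions for particular algorithms. They do not say how much communication the problem itself requires, how many centers are needed, or whether further rounds save bits.

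We answer these questions for every number of processors, centers and bits. Define
$$\Psi=N^{-\frac{2r}{2r+\gamma}}+(nB)^{-\frac{r}{r+\gamma}}+B^{-\frac{2r}{\gamma}}+(m+1)^{-(2r-1)}B^{-\frac1\gamma}.\tag{1}$$
First, we construct one-round protocols whose error is of order $\Psi$, up to logarithms. Second, we prove that no interactive protocol does better in the worst case. The optimal learning rate therefore costs
$$B^*=p\,N^{\frac{\gamma}{2r+\gamma}}+N^{\frac{2r\gamma}{2r+\gamma}}(m+1)^{-(2r-1)\gamma}\tag{2}$$
bits. For example, if $r=\gamma=1$, two processors need order $N^{1/3}$ bits when they share $N^{1/3}$ centers, and order $N^{2/3}$ bits when they share none. Finally, we show that a one-round protocol can lose a polynomial factor if it must divide its budget equally among the processors.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithms and Section 5 states the results. All proofs are in the supplementary sections.

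## 2. Related Work

**Distributed KRR.** Averaging local estimators is rate-optimal when the number of processors is restricted (Zhang et al., 2015; Lin et al., 2017; Lin & Cevher, 2018). Lin et al. (2020) add Newton–Raphson rounds. This line of work has been extended to random features (Liu et al., 2021), Nyström centers (Yin et al., 2021; Li et al., 2023) and robust gradient descent (Meng et al., 2026). Sending whole feature Gram matrices recovers the pooled estimator in one round, with messages of quadratic length (see Alsulaimawi, 2026). These papers analyze specific algorithms and do not determine the best error for a given number of bits.

**Estimation under a bit budget.** Zhu & Lafferty (2018) found three regimes in the white noise model, and Cai & Wei (2022) removed the logarithmic gaps. With smoothness $r/\gamma$ and noise variance $1/n$, their rate consists of the first three terms of (1). Szabó & van Zanten (2020), Zaman & Szabó (2022) and Yuan et al. (2025) treat regression with a uniform design. In all these models the parties know a common basis in which the target has decaying coefficients. In kernel regression this basis depends on the unknown input distribution.

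**Techniques.** We use the following earlier ideas.

- A random sample can be sent at the cost of a relative entropy (Harsha et al., 2010; Li & El Gamal, 2018). Havasi et al. (2019) apply this to model compression.
- Our allocation of processors to levels follows multilevel Monte Carlo (Giles, 2008).
- The leave-one-out estimates follow Mourtada & Rosasco (2022).
- Our second algorithm is a form of regularized two-stage least squares (see Singh et al., 2019). Its approximation step follows Rudi & Rosasco (2017).
- The lower bound for the first three terms combines arguments of Barnes et al. (2020) and Aras et al. (2019).

## 3. Background

Let $K$ be a measurable positive definite kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Write $K_x=K(x,\cdot)$. The data are independent draws from an unknown law $\rho$, with input marginal $\rho_X$ and regression function $f(x)=\mathbb E[y\mid x]$. Processor $j$ holds a set $D_j$ of $n$ samples. Define
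$$C=\mathbb E[K_x\otimes K_x],\qquad \mathcal N(t)=\operatorname{tr}[C(C+t)^{-1}].$$
The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$, so that $\|h\|_\rho=\|C^{1/2}h\|_{\mathcal H}$ for $h\in\mathcal H$.

### 3.1. Kernel Ridge Regression

The empirical covariance and the KRR estimator of processor $j$ are
$$C_j=\frac1n\sum_{(x,y)\in D_j}K_x\otimes K_x,\qquad f_{j,t}=(C_j+t)^{-1}\frac1n\sum_{(x,y)\in D_j}yK_x .$$

### 3.2. Protocols with Nyström Centers

All parties know the kernel and the parameters of the assumptions in Section 5.1. They share public randomness and $m$ unlabeled *centers*, drawn from $\rho_X$ independently of each other and of the data. The empirical covariance of the centers is $\tilde C$, with $\tilde C=0$ if $m=0$.

In a *protocol*, the processors write bits on a board that everyone can read. The public information and the bits written so far determine who writes next and when to stop. The output $\hat f$ is a function of the board and the public information. Thus any number of rounds is allowed, and feedback from the global processor is free.

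In a *one-round* protocol, a predetermined set of processors send prefix-free messages without seeing one another's messages.

A protocol *attains* $(\varepsilon,B)$ if, for every admissible $\rho$, with probability at least $0.9$ it sends at most $B$ bits in total and $\|\hat f-f\|_\rho^2\le\varepsilon$.

### 3.3. Sending a Gaussian Sample

**Proposition 1** (Li & El Gamal, 2018, proof of Theorem 1). *Let $Z_1,Z_2,\dots$ be public independent draws from a law $\mathsf P$. A processor that knows a law $\mathsf P'$ can select an index $J$ such that $Z_J\sim\mathsf P'$ and $\mathbb E\log_2J\le\mathrm{KL}(\mathsf P'\|\mathsf P)/\log2+2$.*

The Elias code writes $J$ in at most $2\log_2J+1$ bits. A draw from $\mathsf P'$ therefore costs at most $3\,\mathrm{KL}(\mathsf P'\|\mathsf P)+5$ bits in expectation. We call $\mathsf P$ the *reference law*.

Fix an orthonormal basis $(e_i)$ of $\mathcal H$. Let $h\in\mathcal H$, and let $A$ be positive definite with $A-\tau^2I$ of finite rank for some $\tau>0$. We write $\mathsf G(h,A)$ for the law of the Gaussian sequence $(z_i)$ with means $\langle h,e_i\rangle$ and covariances $\langle e_i,Ae_k\rangle$. We identify the sequence with the function $Z(x)=\sum_iz_ie_i(x)$. This series converges almost surely for each $x$, and we set it to zero where it diverges. Then
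$$\mathbb EZ=h,\qquad \mathbb E\|Z-h\|_\rho^2=\operatorname{tr}(CA).\tag{3}$$
The law $\mathsf G(0,I)$ is the Gaussian process with covariance $K$. Two such laws with the same $\tau$ differ only on a finite-dimensional subspace, so the usual formula for their relative entropy applies.

## 4. Two One-Round Algorithms

Fix $\lambda\in(0,1]$. Throughout the upper bounds we write
$$d=\lambda^{-\gamma},\qquad\varepsilon=\lambda^{2r}.$$
Here $\varepsilon$ is the target error and $d$ is the order of the effective dimension.

### 4.1. Motivation

Error $\varepsilon$ requires about $d/\varepsilon$ samples, and hence about $d/(n\varepsilon)$ processors. We want each of them to send about $d$ bits. The obstacle is that the parties do not share the relevant $d$-dimensional subspace.

If $n\lambda\ge1$, each processor can estimate this subspace by itself. It sends its estimator plus Gaussian noise that is small in the directions its own data show to be important. The receiver does not need to know those directions. We also split the estimator by scale. The coarse part has a large norm but a small variance, so a few processors describe it precisely. The fine parts have a smaller signal, so many processors describe them roughly.

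If $n\lambda<1$, a single processor cannot estimate the subspace. We then send linear statistics, which can be added across processors. About $d$ random functions serve as instruments and determine the message length. A larger family of random functions spans the hypothesis space, and each processor reports on only one member of that family.

### 4.2. Multilevel Distributed KRR (DKRR-ML)

Assume $n\lambda\ge1$. If $n>\lceil d/\varepsilon\rceil$, each processor keeps only $\lceil d/\varepsilon\rceil$ samples, and $n$ denotes that number. This preserves $n\lambda\ge1$. Set
$$p_*=\max\Big\{1,\frac d{n\varepsilon}\Big\},\qquad L=\lfloor\log_2\min\{p_*,d\}\rfloor,\qquad\mu=\max\Big\{\lambda,\frac1{m+1}\Big\}.$$
For $0\le l\le L$, define the regularization, the noise level and the number of participating processors by
$$\lambda_l=2^{l/\gamma}\lambda,\qquad v_l=2^{-l}d/n,\qquad p_l=\lceil2^{-l}\omega_lp_*\rceil,\quad\text{where }\omega_l=2^{\gamma\min\{l,L-l\}/2}.$$
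Put $b_l=\lambda_l$ for $l<L$ and $b_L=\max\{\lambda_L,\mu\}$, and let
$$\nu_l=\min\{\lambda_l,\;v_lb_l^{1-2r}\},\qquad\tau_l^2=v_l\nu_l^{\gamma-1}.$$

**Algorithm 1 (DKRR-ML).**

- **Local processor $j$.** For each $l$ with $j\le p_l$:
  - Compute $h_{j,l}=f_{j,\lambda_l}-f_{j,\lambda_{l+1}}$ if $l<L$, and $h_{j,L}=f_{j,\lambda_L}$.
  - Send a draw $Z_{j,l}$ from $\mathsf G\big(h_{j,l},\,\tau_l^2(I+C_j/\nu_l)^{-1}\big)$, using fresh public draws from the reference law $\mathsf G\big(0,\,\tau_l^2(I+\tilde C/\mu)^2\big)$.
- **Global processor.** Output $\hat f=\sum_{l=0}^Lp_l^{-1}\sum_{j\le p_l}Z_{j,l}$.

The centers enter only through the reference law.

### 4.3. Distributed KRR with Random Instruments (DKRR-IV)

Assume $n\lambda<1$, and let $c_1$ be a large constant. Put $s=\lceil c_1d\rceil$. Let $k$ be the least positive integer with
$$k\ge c_1s\,\lambda^{1-2r}\log^5(16k/\lambda).\tag{4}$$
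Form $k$ groups of $\lceil1/(n\lambda)\rceil$ processors each. The other processors stay silent. Let $\psi_1,\dots,\psi_s,g_1,\dots,g_k$ be public independent draws from $\mathsf G(0,I)$, and put $\psi(x)=s^{-1/2}(\psi_1(x),\dots,\psi_s(x))^\top$.

**Algorithm 2 (DKRR-IV).**

- **Local processor $j$ in group $a$.** With independent uniform signs $\sigma_i$ and sums taken over $D_j$, compute
$$u_j=\frac1n\sum_iy_i\psi(x_i),\qquad u'_j=\frac1n\sum_ig_a(x_i)\psi(x_i),\qquad u''_j=\frac1{\sqrt n}\sum_i\sigma_i\psi(x_i).$$
Round every coordinate to $\lambda^{3/2}s^{-1/2}\mathbb Z$ and send the resulting integers with a signed Elias code.
- **Global processor.** Let $\bar u$ be the average of the $u_j$, and $\hat\Sigma$ the average of the $u''_ju_j''^{\top}$. Let column $a$ of $V\in\mathbb R^{s\times k}$ be $k^{-1/2}$ times the average of the $u'_j$ in group $a$. Compute
$$\hat\theta=\arg\min_\theta\|(\hat\Sigma+\lambda)^{-1/2}(V\theta-\bar u)\|^2+\lambda\|\theta\|^2,$$
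and output $\hat f=k^{-1/2}\sum_a\hat\theta_ag_a$.

This algorithm uses no centers.

### 4.4. Complexity Analysis

Neither algorithm sends anything back to the local processors. In DKRR-IV a processor evaluates $s+1$ random functions at its inputs and sends $3s$ integers. In DKRR-ML a processor solves at most $L+1$ local KRR problems. The selection step of Proposition 1 can take time exponential in the message length. Our optimality claims concern communication only.

## 5. Theoretical Analysis

### 5.1. Basic Assumptions

Fix $r\in[\frac12,1]$, $\gamma\in(0,1]$ and $Q\ge4$. A law $\rho$ is *admissible* if it satisfies the following conditions.

**Assumption 1.** $\operatorname{Var}(y\mid x)\le1$ almost surely.

**Assumption 2.** $\mathcal N(t)\le Qt^{-\gamma}$ for all $t>0$.

**Assumption 3.** $f=C^{r-1/2}g$ for some $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le1$.

Assumptions 2 and 3 are the capacity and source conditions of Yin et al. (2021), normalized and stated for a well-specified model. Since $\|C\|\le1$, we have $\|f\|_{\mathcal H}\le1$. All constants, including those implied by $\lesssim$, depend only on $r,\gamma,Q$.

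### 5.2. Upper Bound for Every Bit Budget

**Theorem 1.** *There is a constant $c$ with the following property. For every kernel as above and all integers $n,p,B\ge1$ and $m\ge0$, some one-round protocol attains $(c\,\Psi\log^6(eN),B)$. If $n\Psi^{1/(2r)}\ge1$, and in particular if $p\le N^{\frac{2r+\gamma-1}{2r+\gamma}}$, some one-round protocol attains $(c\,\Psi,B)$.*

The theorem follows from a guarantee for each algorithm.

**Proposition 2.** *If $n\lambda\ge1$ and $N\ge d/\varepsilon$, then DKRR-ML satisfies*
$$\mathbb E\|\hat f-f\|_\rho^2\lesssim\varepsilon,\qquad\mathbb E[\text{bits}]\lesssim\frac{d^2}{n\varepsilon}+d+\big((m+1)^{2r-1}\varepsilon\big)^{-\gamma}.$$

**Proposition 3.** *Let $n\lambda<1$ and $\ell=\log(e/\lambda)$. DKRR-IV uses $O(\ell^5d/\varepsilon)$ samples and sends $O(\ell^6d^2/(n\varepsilon))$ bits in expectation. With probability at least $0.95$ it satisfies $\|\hat f-f\|_\rho^2\lesssim\varepsilon$.*

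The proofs are in Sections B, C and D.

### 5.3. Lower Bound for Any Number of Rounds

**Theorem 2.** *There are constants $c,c_0>0$ with the following property. Let $K(x,x')=e^{-\|x-x'\|^2/2}$ on the unit ball of $\mathbb R^q$, where $q\ge c_0\min\{B,N\}$. If a protocol attains $(\varepsilon,B)$, then $\varepsilon\ge c\,\Psi$.*

The proof is in Section E. The fourth term of $\Psi$ arises because smoothness in Assumption 3 is measured relative to $\rho_X$. A rare input $u$, which the centers miss, makes a multiple of $K_u$ admissible. The protocol must then describe $K_u$ on all the other inputs without help from the centers.

**Corollary 1.** *Let $\lambda=N^{-1/(2r+\gamma)}$ and let $B^*$ be as in (2). For every kernel, $\lceil B^*\rceil$ bits and one round give error $O(\lambda^{2r})$ if $p\le N\lambda$, and error $O(\lambda^{2r}\log^6(eN))$ for every $p$. For the Gaussian kernel in dimension $q\ge c_0N$, error $O(\lambda^{2r})$ requires $\Omega(B^*)$ bits, whatever the number of rounds.*

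*Proof.* Comparing each term of (1) with $\lambda^{2r}$ shows that $\Psi\lesssim\lambda^{2r}$ exactly when $B\gtrsim B^*$. Apply Theorems 1 and 2. ∎

Shared centers therefore do not change the order of $B^*$ if $r=\frac12$ or $p\ge\lambda^{-(2r-1)\gamma}$. In the remaining case, an average of $O(\lambda^{-\gamma})$ bits per processor suffices exactly when
$$m+1\gtrsim\lambda^{-1}p^{-\frac1{(2r-1)\gamma}}.$$
The usual choice $m\approx1/\lambda$ is needed only when the number of processors is bounded.

### 5.4. Equal Budgets

When $B$ is small, our protocols let some processors stay silent so that the others can send longer messages. Theorem 1 fails if this freedom is removed.

**Theorem 3.** *Let $\gamma<1$, $n=1$ and $m=0$. Consider the Gaussian kernel on the unit ball in sufficiently high dimension. If a one-round protocol in which each processor sends one bit attains $(\varepsilon,N)$, then*
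$$\varepsilon\gtrsim N^{-\frac{4r}{4r+3\gamma+1}}\log^{-2r/\gamma}(eN).$$

The proof is in Section F. With the same total $B=N$, Theorem 1 gives $N^{-\frac{4r}{4r+4\gamma}}$ up to logarithms, which is polynomially smaller. We do not claim that the exponent in Theorem 3 is sharp.

### 5.5. Comparison with the Related Work

*Table 1. Resources for the optimal learning rate, with $\lambda=N^{-1/(2r+\gamma)}$ and logarithms omitted. The first three rows are as reported by Yin et al. (2021).*

| Method | Processors | Centers | Rounds | Total communication |
|---|---|---|---|---|
| DKRR-RF (Liu et al., 2021) | $p\lesssim N\lambda$ | $0$ | $1$ | $p\lambda^{-1-(2r-1)\gamma}$ reals |
| DKRR-NY (Yin et al., 2021) | $p\lesssim N\lambda$ | $1/\lambda$ | $1$ | $p/\lambda$ reals |
| DKRR-NY-CM (Yin et al., 2021) | $p\lesssim(N\lambda)^{\frac{M+1}{M+2}}$ | $1/\lambda$ | $O(M)$ | $Mp/\lambda$ reals |
| Theorem 1 | any | any $m$ | $1$ | $p\lambda^{-\gamma}+\lambda^{-2r\gamma}(m+1)^{-(2r-1)\gamma}$ bits |
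| Theorem 2 (lower bound) | any | any $m$ | any | the same |

Our bounds are worst-case over kernels and do not involve the input dimension, like the assumptions themselves. A particular low-dimensional problem can be cheaper, for instance when raw samples have short descriptions (Yuan et al., 2025).

## 6. Conclusions

We have determined the minimax error of distributed kernel regression as a function of the sample size, the number of processors, the number of Nyström centers and the total number of bits. One round is optimal, up to logarithms, for every number of processors. Not knowing the input distribution adds one term to the classical rate, and shared centers reduce that term at an exactly known speed. Three questions remain open: whether the logarithmic factor is needed for very small local samples, what the sharp rate is under equal budgets, and whether Proposition 2 can be matched in polynomial time.

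# Supplementary

## A. Notations and Preliminaries

For a random vector $X$, write $\|X\|_{L^t}=(\mathbb E\|X\|^t)^{1/t}$. For a random function $h$, write $\operatorname{Var}h=\mathbb E\|h-\mathbb Eh\|_\rho^2$. The constants in the next three results are absolute.

**Proposition 4** (Koltchinskii & Lounici, 2017). *Let $\hat A$ be the empirical covariance of $s$ independent centered Gaussian vectors in a separable Hilbert space, with covariance $A\preceq I$. Then $\mathbb E\|\hat A-A\|\lesssim\sqrt{\operatorname{tr}A/s}+\operatorname{tr}A/s$.*

**Proposition 5** (Rudelson's inequality; Vershynin, 2012, Theorem 5.48). *Let $X_1,\dots,X_k\in\mathbb R^s$ be i.i.d. with $A=\mathbb EX_1X_1^\top\preceq I$. Put $\delta=k^{-1}\log(2s)\,\mathbb E\max_a\|X_a\|^2$. Then $\mathbb E\|k^{-1}\sum_aX_aX_a^\top-A\|\lesssim\sqrt\delta+\delta$.*

**Proposition 6** (Pinelis, 1994, Theorem 4.1). *For independent centered vectors $Y_i$ in a Hilbert space and $t\ge2$,*
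$$\Big\|\sum_iY_i\Big\|_{L^t}\lesssim\Big(t\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}+t\,\big\|\max_i\|Y_i\|\big\|_{L^t}.$$

## B. Proof of Proposition 2

### B.1. Error Decomposition for the Local Estimators

**Lemma 1.** *Let $\hat C$ and $f_t$ be the empirical covariance and the KRR estimator of $n$ samples. Put $\beta_t=t(\hat C+t)^{-1}f$. If $nt\ge\frac12$, then:*

1. $\mathbb E\log\det(I+\hat C/t)\lesssim t^{-\gamma}$ *and* $\mathbb E\operatorname{tr}[C(\hat C+t)^{-1}]\lesssim t^{-\gamma}$;
2. $\mathbb E\|\beta_t\|_{\mathcal H}^2\lesssim t^{2r-1}$ *and* $\|\mathbb Ef_t-f\|_\rho^2\le\mathbb E\|\beta_t\|_\rho^2\lesssim t^{2r}$;
3. $\mathbb E\|f_t-f\|_{\mathcal H}^2\lesssim t^{2r-1}+t^{-1-\gamma}/n$ *and* $\operatorname{Var}f_t\lesssim t^{-\gamma}/n$.

*Proof.* Let $A=n(\hat C+t)$. For any operator $A'\succeq ntI$, the Sherman–Morrison formula gives
$$A'^{-1}K_x=\alpha\,(A'+K_x\otimes K_x)^{-1}K_x,\qquad1\le\alpha\le1+\tfrac1{nt}\le3.\tag{5}$$
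Adding an independent input $x_{n+1}$ turns $A$ into $(n+1)(\hat C_++t')$. Here $\hat C_+$ is the covariance of all $n+1$ inputs and $t'=nt/(n+1)\in[t/2,t]$.

*Part 1.* Put $\hat{\mathcal N}(u)=\operatorname{tr}[\hat C(\hat C+u)^{-1}]$. Concavity gives $\mathbb E\hat{\mathcal N}(u)\le\mathcal N(u)$. The first bound follows from
$$\log\det(I+\hat C/t)=\int_t^\infty\hat{\mathcal N}(u)\,\frac{du}u.$$
By (5) and exchangeability,
$$\mathbb E\operatorname{tr}[C(\hat C+t)^{-1}]=n\,\mathbb E\langle K_{x_{n+1}},A^{-1}K_{x_{n+1}}\rangle\le3\,\mathbb E\operatorname{tr}[\hat C_+(\hat C_++t')^{-1}]\le3\mathcal N(t').$$

*Part 2.* Put $\beta=t(C+t)^{-1}f$. Assumption 3 gives $\|\beta\|_{\mathcal H}\le t^{r-1/2}$ and $\|\beta\|_\rho\le t^r$. Moreover,
$$\beta_t=\beta+(\hat C+t)^{-1}(C-\hat C)\beta,\qquad\mathbb E\|(C-\hat C)\beta\|_{\mathcal H}^2\le\|\beta\|_\rho^2/n\le2t^{2r+1}.$$
Hence $\mathbb E\|\beta_t\|_{\mathcal H}^2\lesssim t^{2r-1}$ and $\mathbb E\|\hat C^{1/2}\beta_t\|_{\mathcal H}^2\lesssim t^{2r}$.

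The last bound also applies to $\beta_+=t'(\hat C_++t')^{-1}f$, because $(n+1)t'=nt$. By (5), $|\beta_t(x_{n+1})|\le3|\beta_+(x_{n+1})|$. Exchangeability then gives
$$\mathbb E\|\beta_t\|_\rho^2\le9\,\mathbb E\|\hat C_+^{1/2}\beta_+\|_{\mathcal H}^2\lesssim t^{2r}.$$
Finally, $f_t=f-\beta_t+\zeta$, where $\zeta=A^{-1}\sum_i(y_i-f(x_i))K_{x_i}$ has mean zero given the inputs. So $\mathbb Ef_t-f=-\mathbb E\beta_t$.

*Part 3.* Assumption 1 gives
$$\mathbb E\|\zeta\|_{\mathcal H}^2\le\frac{\mathcal N(t)}{nt},\qquad\mathbb E\|\zeta\|_\rho^2\le\mathbb E\sum_i\|A^{-1}K_{x_i}\|_\rho^2\le\mathbb E\operatorname{tr}(CA^{-1})\lesssim\frac{t^{-\gamma}}n.$$
It remains to bound $\operatorname{Var}\beta_t$. Put $A_i=A-K_{x_i}\otimes K_{x_i}$. The function $ntA_i^{-1}f$ does not depend on $x_i$, and
$$ntA_i^{-1}f-\beta_t=\beta_t(x_i)\,A_i^{-1}K_{x_i},\qquad|\beta_t(x_i)|\le\|f\|_{\mathcal H}\le1.$$
The Efron–Stein inequality and (5) give $\operatorname{Var}\beta_t\le9\,\mathbb E\sum_i\|A^{-1}K_{x_i}\|_\rho^2\lesssim t^{-\gamma}/n$. ∎

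### B.2. Proof of Proposition 2

*Parameters.* Since $2^L\le p_*$ and $1\le\omega_l\le2^{l/2}$,
$$2^{-l}\omega_lp_*\le p_l\le2^{1-l}\omega_lp_*,\qquad p_l\le\lceil p_*\rceil\le p.$$
Since $n\le2d/\varepsilon$ after the discarding step,
$$\tfrac12\,2^{-l}p_*\varepsilon\le v_l\le2^{-l}p_*\varepsilon.\tag{6}$$
Since $2^L\le d$, we have $b_l\le1$ and $nv_l=\lambda_l^{-\gamma}\ge1$. Therefore $n\nu_l\ge1$, and Lemma 1 applies at every $\lambda_l$ and every $\nu_l$.

*Error.* By (3) and Lemma 1,
$$\mathbb E\|Z_{j,l}-h_{j,l}\|_\rho^2=\tau_l^2\nu_l\,\mathbb E\operatorname{tr}[C(C_j+\nu_l)^{-1}]\lesssim\tau_l^2\nu_l^{1-\gamma}=v_l.$$
Lemma 1 also gives $\operatorname{Var}h_{j,l}\lesssim v_l$, so $\operatorname{Var}Z_{j,l}\lesssim v_l$.

Given all data and centers, the draws $Z_{j,l}$ are independent, and the law of each depends only on $D_j$. They are therefore i.i.d. in $j$ for fixed $l$. The means telescope to $\mathbb E\hat f=\mathbb Ef_{1,\lambda}$, so the squared bias is $O(\varepsilon)$. The triangle inequality across levels and (6) give
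$$(\operatorname{Var}\hat f)^{1/2}\lesssim\sum_l(v_l/p_l)^{1/2}\le\sqrt\varepsilon\sum_l\omega_l^{-1/2}\lesssim\sqrt\varepsilon.$$

*Cost of one draw.* Put $\tilde S=(I+\tilde C/\mu)^{-1}\preceq I$. The target covariance is at most $\tau_l^2I$ and the reference covariance is at least $\tau_l^2I$. The trace term in the Gaussian relative entropy is thus nonpositive, and
$$\mathrm{KL}\le\frac{\|\tilde Sh_{j,l}\|_{\mathcal H}^2}{2\tau_l^2}+\log\det(I+\tilde C/\mu)+\frac12\log\det(I+C_j/\nu_l).$$

If $m\ge1$, then $m\mu\ge\frac12$. Lemma 1, applied to the centers, gives
$$\mathbb E\|\tilde Sf\|_{\mathcal H}^2\lesssim\mu^{2r-1},\qquad\mathbb E\log\det(I+\tilde C/\mu)\lesssim\mu^{-\gamma}\le d.$$
Both bounds also hold for $m=0$, since then $\mu=1$.

Write $h_{j,l}=(f_{j,\lambda_l}-f)-(f_{j,\lambda_{l+1}}-f)$ for $l<L$, and $h_{j,L}=(f_{j,\lambda_L}-f)+f$. In both cases,
$$\mathbb E\|\tilde Sh_{j,l}\|_{\mathcal H}^2\lesssim b_l^{2r-1}+v_l/\lambda_l\le2v_l/\nu_l=2\tau_l^2\nu_l^{-\gamma}.$$
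By Proposition 1, the expected cost of one draw is at most a constant times
$$d+\nu_l^{-\gamma}\le2d+(b_l^{2r-1}/v_l)^\gamma.$$

*Total cost.* First, $\sum_lp_ld\lesssim p_*d$. Next, (6) and $2r-1\le1$ give
$$(\lambda_l^{2r-1}/v_l)^\gamma\lesssim2^{l(2r-1)}d\,(2^l/p_*)^\gamma\le2^ld\,2^{-\gamma(L-l)}.$$
Consequently,
$$\sum_lp_l(\lambda_l^{2r-1}/v_l)^\gamma\lesssim p_*d\sum_l2^{-\gamma(L-l)/2}\lesssim p_*d.$$
The only other term comes from the case $b_L=\mu$. It is
$$p_L(\mu^{2r-1}/v_L)^\gamma\lesssim(2^{-L}p_*)^{1-\gamma}(\mu^{2r-1}/\varepsilon)^\gamma.$$

- If $p_*>d$, then $2^L>d/2$. The term is $O((p_*/d)\,\varepsilon^{-\gamma})=O(p_*d^{2r-1})=O(p_*d)$.
- If $p_*\le d$, then $2^{-L}p_*<2$. By the definition of $\mu$, the term is $O\big(d+((m+1)^{2r-1}\varepsilon)^{-\gamma}\big)$.

Since $p_*d\le d+d^2/(n\varepsilon)$, the proof is complete. ∎

## C. Proof of Proposition 3

Each group holds $n'\in[1/\lambda,2/\lambda]$ samples. Put $N'=kn'$, $p'=N'/n$ and $t=\log(16k/\lambda)$. Then $t\ge2$, and each of $2s,k,p',N'$ is at most $e^t$. By (4), $k\lesssim\ell^5d\lambda/\varepsilon$, so $N'\lesssim\ell^5d/\varepsilon$.

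Each coordinate of a message has second moment at most $2/s$. The corresponding integer has second moment $O(\lambda^{-3})$ and costs $O(\ell)$ bits in expectation. The expected total is $O(p's\ell)=O(\ell^6d^2/(n\varepsilon))$.

We now bound the error, first for unrounded messages. Let $T$ be the integral operator of $K$ on $L^2(\rho_X)$. It has the same nonzero spectrum as $C$, and it is the covariance operator of each $\psi_a$ and $g_a$. Assumption 3 gives $f=T^rg'$ with $\|g'\|_\rho\le1$.

Define $F:\mathbb R^s\to L^2(\rho_X)$ and $G:\mathbb R^k\to L^2(\rho_X)$ by $Fw=w^\top\psi(\cdot)$ and $G\theta=k^{-1/2}\sum_a\theta_ag_a$. Put
$$\Sigma=F^*F,\qquad W=(\Sigma+\lambda)^{-1/2},\qquad\Delta=W(V-F^*G),\qquad\xi=W(\bar u-F^*f).$$
We compare $\hat\theta$ with $\theta_*=G^*h_*$, where $h_*=(GG^*+\lambda)^{-1}f$. Note that $f-G\theta_*=\lambda h_*$.

### C.1. Error Decomposition for DKRR-IV

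**Lemma 2.** *Suppose that*

- **(a)** *both $FF^*+\lambda$ and $GG^*+\lambda$ lie between $\frac12(T+\lambda)$ and $\frac32(T+\lambda)$;*
- **(b)** $\frac16(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq6(\Sigma+\lambda)$;
- **(c)** $\|\Delta\|^2\le6\lambda$.

*Then $\|\hat f-f\|_\rho\lesssim\lambda\|h_*\|_\rho+\|\xi\|+\|\Delta\theta_*\|$.*

*Proof.* Put $\hat W=(\hat\Sigma+\lambda)^{-1/2}$ and $H=V^\top\hat W^2V+\lambda$. We have $FW^2F^*=I-\lambda(FF^*+\lambda)^{-1}$. By (a), $G^*(FF^*+\lambda)^{-1}G\preceq3I$. Hence
$$G^*G\preceq G^*FW^2F^*G+3\lambda\preceq2V^\top W^2V+2\Delta^\top\Delta+3\lambda\preceq15H.\tag{7}$$
The normal equations give
$$H(\hat\theta-\theta_*)=V^\top\hat W^2(\bar u-V\theta_*)-\lambda G^*h_*.$$
We have $\|H^{-1/2}V^\top\hat W\|\le1$, and (7) gives $\|GH^{-1/2}\|\le\sqrt{15}$. Together with (b), this yields
$$\|G(\hat\theta-\theta_*)\|_\rho\lesssim\|W(\bar u-V\theta_*)\|+\lambda\|h_*\|_\rho.$$
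To conclude, use $W(\bar u-V\theta_*)=\lambda WF^*h_*+\xi-\Delta\theta_*$ and $\|WF^*\|\le1$. ∎

### C.2. Proof of Proposition 3

We use Markov's inequality a fixed number of times. We choose $c_1$ and the implied constants large enough that the failure probabilities sum to at most $0.05$.

*Condition (a).* Apply Proposition 4 to the vectors $(T+\lambda)^{-1/2}\psi_a$, and then to the vectors $(T+\lambda)^{-1/2}g_a$. Their covariance is at most $I$ and has trace at most $Qd$, while $s,k\ge c_1d$.

*Conditions (b) and (c).* Given $\psi$, the vectors $X_j=Wu''_j$ are i.i.d. with second moment $W\Sigma W\preceq I$. The vectors
$$X'_a=\frac1{\sqrt{n'}}\sum_{i\in\text{group }a}\big(g_a(x_i)W\psi(x_i)-WF^*g_a\big)$$
are also i.i.d. given $\psi$. Their second moment is at most $I$, because $\mathbb Eg_a(x)^2\le1$ for every $x$. Moreover, $\Delta\Delta^\top=(n'k)^{-1}\sum_aX'_aX_a'^\top$.

Put $M_a=\int\|W\psi\|^2g_a^2\,d\rho_X$. For each $x$, both $g_a(x)$ and $\psi(x)$ have $L^t$ norm at most $\sqrt t$. Also $\int\|W\psi\|^2d\rho_X\le s$ and $\|W\|\le\lambda^{-1/2}$. Minkowski's inequality therefore gives
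$$\|M_a\|_{L^{t/2}}\le ts.\tag{8}$$

Apply Proposition 6 conditionally on $\psi$ and the $g_a$, and then take $L^t$ norms over these functions. A maximum of at most $e^t$ identically distributed terms increases an $L^t$ norm by a factor of at most $e$. We obtain
$$\|X_j\|_{L^t}\lesssim\sqrt{ts}+\frac{t^{3/2}}{\sqrt{n\lambda}},\qquad\|X'_a\|_{L^t}\lesssim t\sqrt s+\frac{t^2}{\sqrt{n'\lambda}}.$$
We have $p'\ge p'n\lambda\ge k$ and $n'\lambda\ge1$. So for both families, the quantity $\delta$ of Proposition 5, averaged over $\psi$, is $O(t^5s/k)=O(1/c_1)$, with absolute implied constants. With the required probability, it follows that
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda),\qquad\|\Delta\|^2\le\frac3{2n'}\le\tfrac32\lambda.\tag{9}$$

*The approximation term.* Put $\beta=\lambda(T+\lambda)^{-1}f$. Then $\|\beta\|_\rho^2\le\varepsilon$ and $\langle\beta,T\beta\rangle_\rho\le\lambda^2$, and
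$$\lambda h_*=\beta+(GG^*+\lambda)^{-1}(T-GG^*)\beta.$$
The Gaussian fourth moment formula gives
$$\mathbb E\|(T+\lambda)^{-1/2}(T-GG^*)\beta\|_\rho^2\le\frac3k\,\mathcal N(\lambda)\langle\beta,T\beta\rangle_\rho\le\frac{3Qd\lambda^2}k.$$
Under (a), $\|(GG^*+\lambda)^{-1}(T+\lambda)^{1/2}\|^2\le2/\lambda$. With the required probability, therefore, $\lambda^2\|h_*\|_\rho^2\lesssim\varepsilon+d\lambda/k\lesssim\varepsilon$.

*The sampling terms.* Since $\mathbb E[y^2\mid x]\le2$, we have $\mathbb E\|\xi\|^2\le2s/N'$. Under (a),
$$\|\theta_*\|^2\le\langle f,(GG^*+\lambda)^{-1}f\rangle_\rho\le2\langle f,(T+\lambda)^{-1}f\rangle_\rho\le2.$$
Given $\psi$ and the $g_a$, the vector $\theta_*$ is fixed and the columns of $\Delta$ are independent and centered. The conditional second moment of $\Delta\theta_*$ is thus at most $\|\theta_*\|^2\max_aM_a/N'$. By (8), $\mathbb E\max_aM_a\le e^2ts$. By (4), $N'\ge k/\lambda\ge ts/\varepsilon$. Hence $\|\xi\|^2+\|\Delta\theta_*\|^2\lesssim\varepsilon$ with the required probability.

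*Rounding.* Rounding moves each transmitted vector by at most $\lambda^{3/2}$. It changes $\Delta$ and $\xi$ by at most $\lambda$ in norm, and $\lambda^2\le\varepsilon\le\lambda$. It changes $\hat\Sigma+\lambda$ by a factor of at most $3$ in the semidefinite order. So (9) implies (b) and (c) for the rounded messages, and the sampling bounds persist. Lemma 2 completes the proof. ∎

## D. Proof of Theorem 1

Put $\Lambda=1$ if $n\Psi^{1/(2r)}\ge1$, and $\Lambda=\log^6(eN)$ otherwise. Let $\varepsilon=A\Lambda\Psi$ for a large constant $A$. If $\varepsilon\ge1$, output zero. Otherwise put $\lambda=\varepsilon^{1/(2r)}$. Then $\lambda\ge1/N$, so $\ell\le\log(eN)$.

The four terms of (1) give, in order,
$$\frac d\varepsilon\le\frac N{A\Lambda},\qquad\frac{d^2}{n\varepsilon}\le\frac B{A\Lambda},\qquad d\le\frac B{A^{\gamma/2}},\qquad\big((m+1)^{2r-1}\varepsilon\big)^{-\gamma}\le\frac B{A^\gamma}.$$
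If $n\lambda\ge1$, use Proposition 2. If $n\lambda<1$, then $\Lambda=\log^6(eN)$, and we use Proposition 3. In both cases, for large $A$, there are enough samples and the expected number of bits is at most $B/20$. Markov's inequality gives the theorem. ∎

## E. Proof of Theorem 2

Stop the protocol after $B$ bits. This does not lower its success probability, and it leaves at most $2^B$ transcripts $\Pi$ for each value of the public information. In all the constructions below, $y\in\{\pm1\}$ with mean $f(x)$, so Assumption 1 holds. We take $c_0$ to be a large integer.

### E.1. Admissible Laws and an Information Bound

**Lemma 3.** *Let $x=\sum_iz_ix^{(i)}$, where the $z_i$ are independent uniform signs and the $x^{(i)}$ are orthogonal vectors with norms $\sigma_i>0$ satisfying $\sum_i\sigma_i^{2\gamma}\le1$. For the Gaussian kernel, $\mathcal N(t)\le e\,t^{-\gamma}$. If $\sum_i\theta_i^2\sigma_i^{-4r}\le\frac19$, then $f=\sum_i\theta_iz_i$ satisfies Assumption 3, and $|f|\le\frac13$ on the support.*

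*Proof.* We have $\|x\|^2=\sum_i\sigma_i^2\le1$, and
$$K(x,x')=\prod_ie^{-\sigma_i^2}\big(\cosh\sigma_i^2+z_iz_i'\sinh\sigma_i^2\big).$$
The characters $\prod_{i\in S}z_i$ are therefore eigenfunctions, with eigenvalues $\eta_S\le\prod_{i\in S}\sigma_i^2$ and $\eta_{\{i\}}\ge\sigma_i^2/e$. Hence
$$\mathcal N(t)\le t^{-\gamma}\sum_S\eta_S^\gamma\le t^{-\gamma}\prod_i(1+\sigma_i^{2\gamma})\le e\,t^{-\gamma}.$$
Assumption 3 holds because $\sum_i\theta_i^2\eta_{\{i\}}^{-2r}\le e^2/9<1$. Finally, Cauchy–Schwarz gives $|f|\le\frac13(\sum_i\sigma_i^{4r})^{1/2}\le\frac13$. ∎

Let $\theta$ be uniform on $[-a,a]^d$, where $d$ now denotes an integer. A ball of squared radius $a^2d/100$ has probability at most $2^{-d}(2\pi e/100)^{d/2}\le e^{-d}$. Fano's inequality therefore gives, for every estimator $\hat\theta(\Pi)$,
$$\Pr\big(\|\hat\theta-\theta\|^2\le a^2d/100\big)\le\frac{I(\theta;\Pi)+\log2}d.\tag{10}$$

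**Lemma 4.** *Let $z$ be uniform on $\{\pm1\}^d$, let $\mathbb E[y\mid z]=\langle\theta,z\rangle$, and let $ad\le\frac13$. Every deterministic protocol with at most $B$ bits satisfies*
$$I(\theta;\Pi)\lesssim\min\{B,\;a^2nB,\;a^2Nd\}.$$

*Proof.* The first bound follows from $H(\Pi)\le B$.

For the other two, fix $\theta$. The score of one sample is $yz/(1+y\langle\theta,z\rangle)$. It is centered, and the density of $(z,y)$ with respect to the uniform law lies in $[\frac23,\frac43]$. So the score is sub-Gaussian with an absolute constant. The score $S_j$ of $D_j$ therefore satisfies
$$\mathbb Ee^{\langle w,S_j\rangle}\le e^{cn\|w\|^2}\ \text{ for all }w,\qquad\mathbb E\|S_j\|^2\lesssim nd.$$

Each event $\{\Pi=\pi\}$ is a product set, so the $D_j$ remain independent given $\Pi$. The score of $\Pi$ is $\sum_j\mathbb E[S_j\mid\Pi]$. Its cross terms have mean $\mathbb E\langle S_i,S_j\rangle=0$. The trace of the Fisher information of $\Pi$ is thus
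$$\mathcal J(\theta)=\sum_j\mathbb E\big\|\mathbb E[S_j\mid\Pi]\big\|^2\lesssim Nd.$$
The variational formula for relative entropy gives $\|\mathbb E[S_j\mid\Pi=\pi]\|^2\le4cn\,\mathrm{KL}(P_{D_j\mid\pi}\|P_{D_j})$. Since the datasets are independent,
$$\mathcal J(\theta)\le4cn\sum_jI(D_j;\Pi)\le4cn\,H(\Pi)\le4cnB.$$

The uniform law on $[-a,a]^d$ is an $a$-Lipschitz image of the standard Gaussian law. It therefore satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(\varphi)\le\frac{a^2}2\mathbb E[\|\nabla\varphi\|^2/\varphi]$. Apply this to $\varphi(\theta)=\Pr_\theta(\Pi=\pi)$ and sum over $\pi$. The result is $I(\theta;\Pi)\le\frac{a^2}2\mathbb E\mathcal J(\theta)$. ∎

### E.2. Proof of Theorem 2

*The first three terms.* Take
$$d=\Big\lceil c_0\min\big\{N^{\frac\gamma{2r+\gamma}},\,(nB)^{\frac\gamma{2r+2\gamma}},\,B\big\}\Big\rceil,\qquad\sigma^2=d^{-1/\gamma},\qquad a^2=\tfrac19d^{-1-2r/\gamma}.$$
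Then $d\le q$ and $ad\le\frac13$. Let $x=\sigma z$ with $z$ uniform on $\{\pm1\}^d$, and let $f=\langle\theta,z\rangle$ with $\theta$ uniform on $[-a,a]^d$. These laws are admissible by Lemma 3.

The centers and the protocol's randomness are independent of $\theta$, so we condition on them. Lemma 4 gives $I(\theta;\Pi)\lesssim d/c_0$. Put $\hat\theta_i=\langle\hat f,z_i\rangle_\rho$, so that $\|\hat f-f\|_\rho^2\ge\|\hat\theta-\theta\|^2$. For large $c_0$, (10) shows that the error exceeds $d^{-2r/\gamma}/900$ with probability at least $\frac12$. This bounds $\varepsilon$ from below by a constant times each of the first three terms of (1).

*The fourth term.* If $B\ge N$, this term is at most $1/N$ and is dominated by the first. Otherwise take $d=c_0B\le q$ and $\sigma^2=d^{-1/\gamma}$. Let $\rho_0$ be the law of $\sigma z$. For $\vartheta$ uniform on $\{\pm1\}^d$, define
$$u=\vartheta/\sqrt d,\qquad\nu=\frac1{4(m+1)},\qquad\rho_X=(1-\nu)\rho_0+\nu\delta_u,\qquad f=\nu^{r-1/2}K_u.$$

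These laws are admissible. Clearly $|f|\le1$. The effective dimension is subadditive in the covariance, so
$$\mathcal N(t)\le e\,t^{-\gamma}+\frac\nu{\nu+t}\le4t^{-\gamma}.$$
Next, $C\succeq\nu K_u\otimes K_u$, and $K_u\otimes K_u$ is a projection. The Löwner–Heinz inequality gives $C^{2r-1}\succeq f\otimes f$. By Douglas' factorization lemma, this is Assumption 3.

On the support of $\rho_0$,
$$K_u(\sigma z)=e^{-(1+d\sigma^2)/2}\prod_i\Big(\cosh\frac\sigma{\sqrt d}+\vartheta_iz_i\sinh\frac\sigma{\sqrt d}\Big).$$
Hence $\langle f,z_i\rangle_{\rho_0}=\alpha\vartheta_i$ for some $\alpha\ge\nu^{r-1/2}\sigma/(e\sqrt d)$. Let $\hat\vartheta_i$ be the sign of $\langle\hat f,z_i\rangle_{\rho_0}$. Then
$$\|\hat f-f\|_\rho^2\ge\tfrac34\,\alpha^2\,\#\{i:\hat\vartheta_i\ne\vartheta_i\}.$$

With probability at least $\frac34$, every center is drawn from the component $\rho_0$. Given this event, the public information is independent of $\vartheta$. For each value of that information there are at most $2^B$ possible vectors $\hat\vartheta$. By Hoeffding's inequality, the probability that one of them lies within Hamming distance $d/4$ of $\vartheta$ is at most $2^Be^{-d/8}\le\frac14$.

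So with probability at least $\frac12$, the error is at least
$$\tfrac3{16}\alpha^2d\gtrsim(m+1)^{-(2r-1)}B^{-1/\gamma}.$$
Together with the first part, this gives $\varepsilon\gtrsim\Psi$. ∎

## F. Proof of Theorem 3

For a large constant $c_0$, put
$$q=\big\lceil c_0N^{\frac2{4r+3\gamma+1}}\big\rceil,\quad k=\lceil8\log q\rceil,\quad d=kq^\gamma,\quad\kappa=\frac dq,\quad\sigma^2=(4d)^{-1/\gamma},\quad a^2=\frac{\sigma^{4r}}{18d}.$$
Since $\gamma<1$, we have $\kappa<1$ when $c_0$ is large.

*The laws.* Draw a structure $U$ as follows. Independently, each coordinate $i\le q$ is *free* with probability $\kappa$. Otherwise it receives a uniform class $c(i)\in\{1,\dots,k\}$ and a uniform sign $\chi_i$. Let $\mathcal F$ be the set of free coordinates.

Given $U$, an input is $x=\sigma z$, generated by drawing $v$ uniformly from $\{\pm1\}^k$. The free $z_i$ are independent uniform signs, and the others are $z_i=\chi_iv_{c(i)}$. Let $f=\sum_{i\in\mathcal F}\theta_iz_i$, with $\theta$ uniform on $[-a,a]^{\mathcal F}$.

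Call $U$ *good* if $d/2\le|\mathcal F|\le2d$. This has probability at least $\frac12$. For good $U$ we have $|\mathcal F|\sigma^{2\gamma}+k(q\sigma^2)^\gamma\le1$, so the laws are admissible by Lemma 3.

*Information in one bit.* Condition on the protocol's randomness, so that a given processor sends $h(z,y)\in\{0,1\}$. Given $U$, and under $\theta=0$, put $P=\mathbb Eh$ and $w_i=\mathbb E[h\,yz_i]$ for $i\in\mathcal F$. Under $\theta$, the bit has mean $P+\langle\theta,w\rangle$. Bounding relative entropy by $\chi^2$ divergence, its information about $\theta$ is at most $a^2\|w\|^2/(P(1-P))$. We read this as zero if the bit is constant.

Under $\theta=0$, the $yz_i$ with $i\in\mathcal F$ are independent uniform signs. The variational formula for relative entropy gives $\|w\|\le P'\sqrt{2\log(1/P')}$, where $P'=\min\{P,1-P\}$. Separating the cases $P'\ge1/q$ and $P'<1/q$, we obtain
$$\frac{\|w\|^2}{P(1-P)}\lesssim\|w\|\sqrt{\log q}+\frac{\log q}q.\tag{11}$$

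*Averaging over $U$.* Put $\bar h(z)=\frac12(h(z,1)-h(z,-1))$, with Fourier coefficients $\bar h_S$ on $\{\pm1\}^q$. Then $w_i=\mathbb E[\bar h(z)z_i\mid U]$. Draw $(v,z)$ and $(v',z')$ independently given $U$.

Now condition on $v,v'$ only. The pairs $(z_i,z_i')$ are i.i.d., with uniform marginals and correlation $\varrho=(1-\kappa)\langle v,v'\rangle/k$. Given also that $i$ is free, $z_i$ and $z'_i$ are independent. Therefore
$$\mathbb E_U\|w\|^2=\kappa\sum_{S\ne\emptyset}\bar h_S^2\,|S|\,\mathbb E\varrho^{|S|-1}\le\kappa\,\mathbb E\frac1{1-|\varrho|}\le\kappa\Big(2+\frac{2e^{-k/8}}\kappa\Big)\le4\kappa.$$
Here we used $j|\varrho|^{j-1}\le1/(1-|\varrho|)$ and Hoeffding's inequality for $\langle v,v'\rangle$.

The $N$ bits are independent given $\theta$ and $U$. Sum (11) over the processors and apply Markov's inequality in $U$. This gives a good $U$ for which the information, averaged over the protocol's randomness, satisfies
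$$\frac{I(\theta;\Pi)}d\lesssim\frac{Na^2\sqrt{\kappa k}}d\lesssim Nq^{-(4r+3\gamma+1)/2}\le\frac1{c_0}.$$
For large $c_0$, (10) shows that with probability at least $\frac12$ the error exceeds
$$a^2|\mathcal F|/100\gtrsim d^{-2r/\gamma}=k^{-2r/\gamma}q^{-2r}.$$
Substituting the values of $k$ and $q$ proves the theorem. ∎
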